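# EXACT RUN-LENGTH LAWS OF MOVING-SUM CHARTS FOR BINARY TIME SERIES UNDER MARKOV DEPENDENCE OR A LOGISTIC TREND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel control chart with uniform kernel for binary data. It signals when the last $h$ observations contain more than $c$ ones, where $1\le c\le h-2$. For every two-state Markov chain with positive transition probabilities we express its run-length distribution through explicit $c\times c$ determinants. The formula is exact and can be evaluated with a number of arithmetic operations polynomial in the bandwidth and the horizon. Under a condition which always holds for independent data, and for any given chain once $h$ is large, we also obtain the geometric decay rate and its prefactor from the roots of one polynomial of degree $h$. A second determinant formula covers independent data with a linear trend in the log-odds. As by-products we obtain a closed form for the distribution of the continuous scan statistic and the exact decay rate of the Poisson scan statistic.

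**Keywords:** Bethe ansatz, control chart, gradual change, Markov chain, moving sum, scan statistic.

## Introduction

Many monitoring problems produce a binary time series. A manufactured item is defective or not, a daily loss exceeds its risk limit or not, and a position in a genome carries a feature or not. A common device is to count the events among the last $h$ observations and to signal when the count is too large. To choose the threshold one needs the distribution of the time of the first signal. Successive observations are often dependent, and deteriorations are often gradual.

This rule is the case of the uniform kernel among the stopping times
$$\inf\Big\{n\ge1:\ \sum_{i=1}^nK\big((i-n)/h\big)Y_i>c\Big\}.$$
Steland (2003) studied such rules for Lipschitz kernels, mixing time series and gradual alternatives, as $h\to\infty$. He starts from the explicit first-passage law for cumulative sums and points out the difficulty of finding comparable formulas in more general settings. We show that for the uniform kernel and binary data such formulas exist at finite bandwidth, both under Markov dependence and under a gradual change.

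The run length of the moving-sum chart is equivalent to the one-dimensional scan statistic, which has been studied since Naus (1965); see Glaz, Naus and Wallenstein (2001). There are two standard exact methods. Markov chain embedding (e.g. Fu (2001)) allows dependence, but it tracks the positions of the ones in the window. For $h=100$ and $c=20$ there are more than $10^{20}$ such configurations. The formulas of Naus (1974) and Huntington and Naus (1975) require independence, and they are sums of determinants whose number grows exponentially with the number of windows. Recently Yuan (2026) obtained closed forms for special cases of the continuous problem, including $c=2$. For the Gaussian limit, Shepp (1971) and, with a linear boundary, Noonan and Zhigljavsky (2019) give integrals whose dimension grows with the horizon. For long horizons one therefore relies on approximations and bounds such as those of Naus (1982) and Janson (1984).

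Theorem 3.1 gives the exact law for Markov-dependent data. To my knowledge it is the first formula whose cost is polynomial in bandwidth, threshold and horizon together, even for independent data. Theorem 3.2 gives the decay rate, its prefactor and the steady-state average run length under the mild condition (R) below. Theorem 3.3 treats independent data with a logistic trend. One consequence can be stated at once. For $L\ge c$ independent uniform points in $[0,1]$, the probability that no interval of length $b\in(0,1)$ contains more than $c$ of them is
$$(-1)^{(c+1)L}\,L!\;[s^{L-c}]\det\Bigg(\sum_{0\le m<1/b}s^m\,\frac{(1-mb)^{\nu}}{\nu!}\Bigg)_{i,j=1}^{c},\qquad \nu=(m+1)(c+1)-L+i-j. \tag{1}$$
Here $[s^r]$ extracts the coefficient of $s^r$, and terms with $\nu<0$ are zero.

The main step is to observe the chart only at the zeros of the series. Its transition operator then has determinants as eigenfunctions, also under Markov dependence. This is a Bethe ansatz, and I borrow two ideas from work on the exclusion process on a ring: the parametric description of the top eigenvalue (Derrida and Lebowitz (1998)), and the recovery of transition probabilities as a constant term (Baik and Liu (2018)). Theorem 3.3 applies the method of Gessel and Krattenthaler (1997) for cylindric partitions. What I add there is the identification of the signal-free sequences with such partitions. Generating series for related constraints were studied by Feigin et al. (2003).

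Section 1 introduces the chart and Section 2 lists the assumptions. The three theorems are proved in Section 3. Section 4 passes to continuous time.

## 1. Model and detection procedure

Let $Y_1,Y_2,\dots$ take values in $\{0,1\}$ and put $Y_i=0$ for $i\le0$. The run length is
$$S=\inf\{N\ge1:\ Y_{N-h+1}+\dots+Y_N>c\}.$$
Call a binary word *admissible* if no block of at most $h$ consecutive letters contains more than $c$ ones. Then $S>N$ if and only if $Y_1\dots Y_N$ is admissible. Throughout,
$$d=h-c .$$

A word with $n-1$ zeros is described by the numbers $x_1,\dots,x_n\ge0$ of ones before, between and after its zeros. It fails to be admissible exactly when some $c+1$ successive ones have at most $d-1$ zeros between them. Hence it is admissible if and only if
$$x_{r-d+1}+\dots+x_r\le c,\qquad 1\le r\le n, \tag{2}$$
where $x_r=0$ for $r\le0$.

## 2. Assumptions

We always assume

**(W)** $h$ and $c$ are integers with $1\le c\le h-2$, so that $d\ge2$.

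The omitted values $c=0$ and $c=h-1$ give the classical waiting times for a first success and for a success run. The time-homogeneous model is

**(D)** $\{Y_i\}_{i\ge0}$ is a Markov chain with $Y_0=0$ and transition probabilities $p_{00},p_{01},p_{10},p_{11}>0$.

Other initial laws are covered by Remark 3.2. We measure the dependence by
$$\kappa=\frac{p_{01}p_{10}}{p_{00}p_{11}},\qquad \delta=1-\kappa<1,\qquad \delta_+=\max(\delta,0).$$
Independence corresponds to $\delta=0$. Only Theorem 3.2 needs

**(R)** $\delta_+^{\,h}\,p_{11}<p_{00}$.

Condition (R) holds for independent or negatively correlated data. It also holds whenever the stationary probability of a one is at most $1/2$, and for any given chain if $h$ is large.

The gradual alternative is

**(T)** The $Y_i$ are independent and $p_i=P(Y_i=1)$ satisfies $\log\frac{p_i}{1-p_i}=\alpha+\beta i$, $i\ge1$, with $\alpha,\beta\in\mathbb R$.

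In Steland's terminology this is a linear generic alternative on the log-odds scale, with the change at the start of monitoring.

**Remark 2.1.** Some restriction on the kernel is to be expected. Give the lags $0,\dots,r$ positive integer weights $a_1,\dots,a_r,\sum a_i$ and use the threshold $b+\sum a_i$, $b\ge0$. For a fair coin, $2^{r+1}$ times the probability of a signal by time $r+1$ counts the subsets of the $a_i$ with sum above $b$. Exact evaluation for arbitrary kernels therefore contains the #P-hard knapsack counting problem.

## 3. The run-length distribution

### 3.1. The exact law under Markov dependence

Put $\pi(0)=1$ and $\pi(x)=\kappa$ for $x\ge1$. For $n\ge1$ and $L\in\mathbb Z$ let
$$A(n,L)=\sum\pi(x_1)\cdots\pi(x_n),$$
where the sum runs over all $x\in\mathbb N_0^n$ with total $L$ which satisfy (2). Thus $A(n,L)$ counts the admissible words with $L$ ones and $n-1$ zeros, with weight $\kappa$ for each run of ones.

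For a rational function $f$ write $\langle f\rangle=\operatorname{Res}_0f+\operatorname{Res}_1f$. We abbreviate
$$\nu=(m+1)(c+1)-L+i-j,\qquad \ell=n-m(d-1). \tag{3}$$

**Theorem 3.1.** *Assume (W) and (D). For $n\ge1$ and $L\in\mathbb Z$,*
$$A(n,L)=(-1)^{cL}\,[s^{L-c}]\det\Bigg(\sum_{m\in\mathbb Z}s^m\Big\langle\frac{(1-w)^{\ell}(1-\delta w)^{m-\ell}}{w^{\nu+1}}\Big\rangle\Bigg)_{i,j=1}^c , \tag{4}$$
*where each sum has finitely many nonzero terms. For $N\ge1$,*
$$P(S>N)=u_N+\frac{u_{N+1}-p_{00}u_N}{p_{10}},\qquad u_N=\sum_{L=0}^{N-1}A(N-L,L)\,p_{00}^{N-L}p_{11}^{L}. \tag{5}$$

*Proof.* Let $y$ be a word of length $N-1$ with $L$ ones in $r$ runs. Counting transitions shows that the event $\{Y_1\dots Y_{N-1}=y,\ Y_N=0\}$ has probability $p_{00}^{N-L}p_{11}^L\kappa^r$. A zero never causes the first signal. Hence $u_N=P(S>N,\,Y_N=0)$ and
$$u_{N+1}=p_{00}u_N+p_{10}P(S>N,\,Y_N=1).$$
This gives (5). We prove (4) in four steps.

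*Step 1: sums over roots.* Define
$$g(w)=\frac{1-\delta w}{1-w},\qquad B(w)=\frac{w^{c+1}(1-w)^{d-1}}{(1-\delta w)^d},$$
and
$$P_s(w)=w^{c+1}(1-w)^{d-1}-s(1-\delta w)^d. \tag{6}$$
The polynomial $P_s$ has degree $h$ and leading coefficient $(-1)^{d-1}$. For $s\neq0$ its roots are the solutions of $B(w)=s$, and they avoid $0$, $1$ and $1/\delta$. (If $\delta=0$, the point $1/\delta$ is to be ignored throughout.) Evaluating $P_s$ at these points gives the following products over all roots:
$$\prod w=(-1)^cs,\qquad\prod(1-w)=(-1)^d\kappa^ds,\qquad\prod(1-\delta w)=\kappa^{d-1}. \tag{7}$$
In the rest of this proof we exclude $s=0$ and the finitely many $s$ for which there is a multiple root.

For a rational function $f$ whose finite poles lie in $\{0,1,1/\delta\}$, put
$$\mathcal Lf=\sum_{m\in\mathbb Z}s^m\langle fB^{-m}\rangle .$$
This is a Laurent polynomial in $s$, because $B$ vanishes at $0$ and $1$ and has poles at $1/\delta$ and $\infty$. We claim that
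$$\mathcal Lf=\sum_{P_s(w)=0}f(w)\,\frac{w^{c+1}(1-w)^{d-1}}{P_s'(w)}. \tag{8}$$
The right side is the sum of the residues of $fB/(B-s)$ at the roots. Near $0$ and $1$ we have $B/(B-s)=-\sum_{m<0}s^mB^{-m}$. Near $1/\delta$ and $\infty$ we have $B/(B-s)=\sum_{m\ge0}s^mB^{-m}$, and the residues of $fB^{-m}$ at these two points add up to $-\langle fB^{-m}\rangle$. Since all residues on the sphere sum to zero, (8) follows.

For a set $J$ of $c$ roots, let $I$ be the set of the other $d$ roots, and define
$$X_J=\prod_{w\in I}w=\frac{s}{\prod_{w\in J}(-w)},\qquad G_J=\prod_{w\in J}g(w),\qquad H_J=\frac{\prod_{w\in J}(1-w)^{d-1}}{\prod_{v\in I,\,w\in J}(v-w)}. \tag{9}$$

*Step 2: eigenfunctions.* On the set $\mathcal Z=\{z\in\mathbb Z^d:\ z_1\le\dots\le z_d\le z_1+c\}$ define
$$(Tf)(z)=\sum_{y=z_d}^{z_1+c}\pi(y-z_d)\,f(z_2,\dots,z_d,y).$$
Read $z$ as the last $d$ partial sums of the $x_r$, and append $d-1$ zero entries to $x$. Then (2) gives
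$$A(n,L)=\big(T^{n+d-1}\mathbf 1_{\{(L,\dots,L)\}}\big)(0,\dots,0). \tag{10}$$

Let $F_I(z)=\det\big(w^{z_j}g(w)^{d-j}\big)_{w\in I,\,1\le j\le d}$. In $TF_I(z)$ the first $d-1$ columns are $w^{z_2}g^{d-1},\dots,w^{z_d}g$. The summation acts only on the last column, which becomes
$$\sum_{y=z_d}^{z_1+c}\pi(y-z_d)w^y=w^{z_d}g-\frac{\kappa\,w^{z_1+c+1}}{1-w}=w^{z_d}g-\kappa s\,w^{z_1}g^d .$$
The last equality uses $B(w)=s$. The first term repeats the preceding column and drops out. Move the second term to the front and take a factor $g(w)$ out of each row. Together with (7) this yields
$$TF_I=(-1)^d\kappa s\prod_{w\in I}g(w)\;F_I=G_J^{-1}F_I. \tag{11}$$

*Step 3: the terminal condition.* Put $\Phi(z)=\det\big(\mathcal L(w^{z_j-L-1}g^{i-j})\big)_{i,j=1}^d$. We show that, on $\mathcal Z$,
$$[s^0]\,\Phi=\kappa^{d-1}\,\mathbf 1_{\{(L,\dots,L)\}}. \tag{12}$$
Expanding by columns, $[s^0]\Phi(z)$ is the sum over $m_1+\dots+m_d=0$ of the determinants with entries
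$$\Big\langle w^{z_j-L-1-m_j(c+1)}\,(1-w)^{j-i-m_j(d-1)}\,(1-\delta w)^{i-j+m_jd}\Big\rangle .$$

Suppose that $m_j\ge1$, or that $m_j=0$ and $j=1$. Then the exponent of $1-\delta w$ is nonnegative, so $\langle\cdot\rangle$ includes all finite poles. The function has degree at most $z_j-L-1-m_jc$ at infinity. Hence column $j$ vanishes unless $z_j\ge L+m_jc$.

Suppose that $m_j\le-1$, or that $m_j=0$ and $j=d$. Then there is no pole at $1$. Hence column $j$ vanishes unless there is a pole at $0$, which requires $z_j\le L+m_j(c+1)$.

A nonzero vector $(m_j)$ with sum zero has entries of both signs. It could contribute only if two coordinates of $z$ differed by at least $2c+1$, which is impossible in $\mathcal Z$. So all $m_j$ are zero, and then $z_1\ge L\ge z_d$, that is, $z=(L,\dots,L)$. In this case the entry $\langle g^{i-j}/w\rangle$ equals $1$ for $i\le j$ and $\delta^{i-j}$ for $i>j$. Subtracting $\delta$ times row $i-1$ from row $i$, for $i=d,\dots,2$, gives a triangular matrix with diagonal $1,\kappa,\dots,\kappa$. This proves (12).

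*Step 4: evaluation.* Vandermonde's formula gives
$$\det(t_a^{\,i})\,\det(t_a^{-j})=\prod_{a\ne b}(1-t_b/t_a). \tag{13}$$
By (8) and the Cauchy–Binet formula,
$$\Phi(z)=\sum_{|I|=d}\det\big(g(w)^{i-d}\big)_{w\in I,\,i\le d}\;\prod_{w\in I}\frac{w^{c-L}(1-w)^{d-1}}{P_s'(w)}\;F_I(z).$$
Apply $T^{n+d-1}$ using (11) and put $z=0$. Then use (13) and the identity
$$1-\frac{g(v)}{g(w)}=\frac{\kappa(w-v)}{(1-v)(1-\delta w)} .$$
The term indexed by $I$ becomes
$$\frac{X_J^{c-L}\,G_J^{-n}}{\prod_{v\in I,\,w\in J}(v-w)}\Bigg(\frac{\kappa^d}{G_J\prod_{w\in I}(1-\delta w)}\Bigg)^{d-1}.$$
By (7), the expression in large parentheses equals $\kappa\prod_{w\in J}(1-w)$. Hence (10) and (12) give
$$A(n,L)=[s^0]\sum_{|J|=c}X_J^{c-L}\,G_J^{-n}\,H_J, \tag{14}$$
where the sum is a Laurent polynomial in $s$.

Finally, the entries in (4) are $\mathcal L(w^{L-c-2+j-i}g^{-n})$. By (8), Cauchy–Binet and (13), their determinant is
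$$(-1)^c\sum_{|J|=c}\Big(\prod_{w\in J}w\Big)^{L-c}G_J^{-n}H_J=(-1)^{cL}s^{L-c}\sum_{|J|=c}X_J^{c-L}G_J^{-n}H_J .$$
Comparison with (14) proves (4). □

**Remark 3.1.** For $L<c$ we simply have $A(n,L)=[w^L]g(w)^n$. For $L\ge c$ the terms of (4) with $m<0$ vanish, since then $\nu<0<\ell$. So only $0\le m\le L-c$ matters. Each residue is a Taylor coefficient of order $O(Nh)$ of a product of two binomial powers, and the determinant can be found by interpolation. Thus $P(S>N)$ is obtained with a number of arithmetic operations polynomial in $N$ and $h$.

As an example take $h=4$, $c=2$ and $n=L=3$. Formula (4) gives $2\delta\kappa^2+3\kappa^3=2\kappa^2+\kappa^3$. This is the weight of the three admissible words $11001$, $10011$ and $10101$.

**Remark 3.2.** Let $R(N)$ be the probability in (5), with $R(0)=1$. Then
$$P(S>N\mid Y_1=0)=R(N-1),\qquad P(S>N\mid Y_1=1)=\frac{R(N)-p_{00}R(N-1)}{p_{01}}.$$
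Hence the theorem covers every law of $Y_1$, including the stationary one.

### 3.2. The decay rate and the steady-state run length

Order the roots of $P_s$, counted with multiplicity, by the modulus of
$$v=\frac{w}{1-\delta_+w}.$$

**Lemma 3.1.** *Assume (W) and $\delta<1$. For every $s>0$ the ordered values satisfy $|v_c|<|v_{c+1}|$.*

*Proof.* In the variable $v$,
$$B=\frac{v^{c+1}(1-av)^{d-1}}{(1+|\delta|v)^{f}},$$
where $(a,f)=(1,d)$ if $\delta\le0$ and $(a,f)=(\kappa,c)$ if $\delta>0$. The $v_i$ are the roots of the real polynomial $Q(v)=v^{c+1}(1-av)^{d-1}-s(1+|\delta|v)^f$.

On each circle $|v|=r$, the function $|B|$ is strictly increasing in $|\arg v|$. The numerator of $B'/B$ has degree at most two, and at most one if $\delta=0$. It vanishes at a point of $(0,1/a)$ where $|B|$ has a local maximum on $\mathbb R$. If $\delta\ne0$, it also vanishes at a point of $(-\infty,-1/|\delta|)$ where $|B|$ has a local minimum. These are therefore the only possible multiple roots of $Q$, and they are at most double.

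Suppose $|v_c|=|v_{c+1}|=r$. Then this circle carries exactly two roots, either a conjugate pair or a real double root. So exactly $c-1$ roots lie inside it. In every case
$$|B(r')|<s<|B(-r')|$$
for $r'<r$ close to $r$. Thus $Q(r')<0$, while $Q(-r')$ has the sign $(-1)^{c+1}$. The number of roots in $(-r',r')$ therefore has the parity of $c$. Nonreal roots come in pairs, so the number of roots inside the circle cannot be $c-1$. □

Let $J(s)$ consist of the $c$ smallest roots, and write $X(s),G(s),H(s)$ for the corresponding quantities (9). By Lemma 3.1 these functions are real analytic on $(0,\infty)$. They have no zeros there.

**Theorem 3.2.** *Assume (W), (D) and (R). The equation*
$$\frac{X(s)}{G(s)}=\frac{p_{11}}{p_{00}} \tag{15}$$
*has exactly one solution $s>0$. With all functions evaluated at this point, put*
$$\lambda=\frac{p_{00}}{G},\qquad C=\Big(1+\frac{\lambda-p_{00}}{p_{10}}\Big)\frac{X^cH}{s\,(X'/X-G'/G)} .$$
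*Then, for some $\eta<1$,*
$$P(S>N)=C\lambda^N\big(1+O(\eta^N)\big),\qquad N\to\infty .$$
*In particular, the steady-state average run length $\lim_{N}E(S-N\mid S>N)$ equals $1/(1-\lambda)$.*

*Proof.* For $x>0$ let $A_n(x)=\sum_LA(n,L)x^L$. This is a row sum of $M(x)^n$, where $M(x)$ is the transfer matrix of (2). Its states are the last $d-1$ entries, and appending the entry $j$ has weight $\pi(j)x^j$. The zero state has a loop of weight one and communicates with every state, so $M(x)$ is primitive. By the Perron–Frobenius theorem,
$$A_n(x)\sim\rho(x)\Lambda(x)^n \tag{16}$$
locally uniformly in $x$. Here $\rho>0$ and $\Lambda\ge1$ are real analytic on $(0,\infty)$, and $\Lambda$ is nondecreasing. We identify these functions for small $x$ and then continue analytically.

*Step 1: small $s$.* For $0<|s|\le\varepsilon$, with $\varepsilon$ small, the roots of $P_s$ are simple. Of these, $c+1$ lie near $0$ and $d-1$ lie near $1$. Every $I$ contains a small root, so every $X_J$ tends to $0$ with $s$.

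If $I$ contains at least two small roots, then $J$ contains a root near $1$. In that case $|G_J^{-1}|\le1/2$ for small $\varepsilon$.

The remaining pairs $(s,J)$ are parameterized by the single small root $\omega\in I$, through $s=B(\omega)$. For them $|G_J^{-1}|\ge3/4$ if $\varepsilon$ is small. Moreover $X_J=\omega\,\Pi(B(\omega))$, where $\Pi(s)$ is the product of the roots near $1$. The function $\Pi$ is analytic at $0$, with real coefficients and $\Pi(0)=1$. So we may assume that $\omega\mapsto X_J$ is univalent.

For small $x>0$, exactly one of these pairs therefore has $X_J=x$. It has $\omega>0$ and $s>0$. In the variable $v$, any other small root satisfies $B(|v|)<|B(v)|=s$. Since $B$ increases near $0+$, such a root has smaller modulus than the positive one. Hence this pair has $J=J(s)$.

*Step 2: a residue computation.* Consider
$$\Omega(s)=\frac1s\sum_{|J|=c}\frac{X_J^c\,G_J^{-n}H_J}{1-x/X_J}.$$
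It is symmetric in the roots, and so is meromorphic in $s$. Choose $x$ smaller than all $|X_J|$ on $|s|=\varepsilon$. Expanding the geometric series and using (14) gives
$$\frac1{2\pi i}\oint_{|s|=\varepsilon}\Omega(s)\,ds=A_n(x).$$
On a sufficiently small circle all $|X_J|$ are below $x$. There the opposite expansion gives the value $-\sum_{L<0}A(n,L)x^L=0$.

Thus $A_n(x)$ is the sum of the residues of $\Omega$ between the two circles. The poles are the finitely many solutions of $X_J=x$. The pair singled out in Step 1 gives a simple pole. Every other pair contributes a polynomial in $n$ times $G_J^{-n}$. Hence
$$A_n(x)=\frac{X^{c+1}H}{sX'}\,G^{-n}+O\big((2/3)^n\big),\qquad x=X(s).$$
Comparison with (16) yields, for all small $s>0$,
$$\Lambda(X)\,G=1,\qquad \rho(X)\,sX'=X^{c+1}H. \tag{17}$$

*Step 3: continuation.* Since $X$ has no zeros, it is positive on $(0,\infty)$. By the identity theorem, (17) holds for all $s>0$. The second identity shows that $X'$ never vanishes. So $X$, and with it $X/G=X\Lambda(X)$, increases strictly from $0$.

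Now let $s\to\infty$. If $\delta\le0$, each root tends to $1/\delta$ or to $\infty$, and at least one tends to $\infty$. Hence $X\to\infty$. If $\delta>0$, the roots in $I$ tend to $1/\delta$ and those in $J(s)$ tend to $\infty$. Hence $X\to\delta^{-d}$, $G\to\delta^c$ and $X/G\to\delta^{-h}$. By (R), equation (15) has a unique solution.

*Step 4: return to the original time scale.* The chain of the last $h$ observations, killed at $S$, has a primitive transition matrix. Hence $u_N=C_0\lambda_0^N(1+O(\eta^N))$ for some $C_0,\lambda_0>0$ and $\eta<1$. By (5), for $t>0$,
$$\sum_{N\ge1}u_Nt^N=\sum_{n\ge1}A_n(p_{11}t)\,(p_{00}t)^n .$$
By (16), the right side is finite exactly when $p_{00}t\,\Lambda(p_{11}t)<1$. By (15) and (17), equality holds at $t=G/p_{00}=X/p_{11}$. So $\lambda_0=\lambda$. Letting $t\uparrow1/\lambda$ and using (17) again,
$$C_0=\frac{\rho(X)}{1+X\Lambda'(X)/\Lambda(X)}=\frac{X^cH}{s\,(X'/X-G'/G)} .$$
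The assertion now follows from (5). □

**Remark 3.3.** For independent trials with success probability $p$, let $w_1,\dots,w_c$ be the roots of smallest modulus of $w^{c+1}(1-w)^{h-c-1}=s$. The theorem then reads
$$\lambda=(1-p)\prod_{a=1}^c(1-w_a),\qquad\text{where}\qquad s\prod_{a=1}^c\Big(1-\frac1{w_a}\Big)=\frac p{1-p}.$$

### 3.3. Behavior under the alternative

Put $q=e^\beta$ and $\gamma=(d-1)/(c+1)$. Let $\binom{\ell}{\nu}_q$ be the Gaussian binomial coefficient, taken to be zero unless $0\le\nu\le\ell$. For $q=1$ it is the ordinary binomial coefficient.

**Theorem 3.3.** *Assume (W) and (T). For $N\ge1$,*
$$P(S>N)=\prod_{i=1}^N(1-p_i)\sum_{L=0}^Ne^{\alpha L}Z_q(N,L).$$
*Here $Z_q(N,L)=q^{\binom{L+1}2}\binom NL_q$ for $L<c$. For $c\le L\le N$, with $n=N-L+1$ in (3),*
$$Z_q(N,L)=(-1)^{(c+1)L}q^{(1+\gamma)\binom{L+1}2}\,[s^{L-c}]\det\Bigg(\sum_{m\ge0}s^m\,q^{(1+\gamma)\binom\nu2-\gamma i\nu}\binom\ell\nu_q\Bigg)_{i,j=1}^c. \tag{18}$$

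*Proof.* The first formula holds if we define $Z_q(N,L)=\sum q^{t_1+\dots+t_L}$, summed over the admissible positions of the ones:
$$1\le t_1<\dots<t_L\le N,\qquad t_{r+c}-t_r\ge h. \tag{19}$$
For $L<c$ the second condition is void, which gives the stated value. Let $L\ge c$.

Consider paths in $\mathbb Z^2$ made of flat steps $(\tau,x)\to(\tau+1,x)$ of weight $1$ and jumps $(\tau,x)\to(\tau+1,x+1)$ of weight $q^{\tau+\gamma x}$. The weights are invariant under translation by $\Delta=(d-1,-c-1)$. The quotient graph $\mathbb Z^2/\mathbb Z\Delta$ is acyclic, because the coordinates of $\Delta$ have opposite signs. Put
$$U_i=(0,-i)\quad(1\le i\le c),\qquad V_i=(n,1-i)\quad(L-c<i\le L).$$
Extend these to $i\in\mathbb Z$ by $U_{i+c}=U_i+\Delta$ and $V_{i+c}=V_i+\Delta$. Along each of the two sequences, time is nondecreasing and height is strictly decreasing.

For $1\le i,j\le c$, a path from $U_i$ to $V_{L-c+j}-m\Delta$ has $\ell$ steps, of which $\nu$ are jumps. There is no such path if $m<0$. The total weight of these paths is the coefficient of $s^m$ in entry $(i,j)$ of (18). Up to row and column factors, $s^m$ amounts to an additional weight $s^{1/(c+1)}$ per jump.

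We use the lemma of Lindström (1973) and Gessel and Viennot (1985). In an acyclic graph, the determinant of total path weights between two $c$-tuples of vertices equals the sum of the weights of the vertex-disjoint families joining them, each taken with the sign of its permutation. We apply it in the quotient.

A disjoint family lifts to a periodic disjoint family $(\mathcal P_i)_{i\in\mathbb Z}$, with $\mathcal P_i$ starting at $U_i$. Prolong every path by flat steps in both directions. This creates no intersections. Indeed, a path that visits the height of $U_i$ starts no earlier than $U_i$, and a path that visits the height of $V_i$ ends no later than $V_i$.

The prolonged paths keep their vertical order. So $\mathcal P_i$ ends at $V_{i+a}$ for one fixed integer $a$. Summing $i+a=L-c+j-mc$ over $1\le i\le c$ gives $\sum m=L-c-a$. The coefficient in (18) therefore selects the families with $a=0$. Their permutation is $j\equiv i-L \pmod c$, which has sign $(-1)^{(c+1)L}$.

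For such a family, assign to the jump of $\mathcal P_i$ from $(\tau,x)$ the numbers
$$r=i+c(x+i),\qquad t_r=\tau+(d-1)(x+i)+r .$$
Both are invariant under the period. Modulo the period, each label $r=1,\dots,L$ occurs once. The defining properties of the family translate as follows.

- The endpoints require $t_r\ge r$ for $r\le c$, and $t_r\le N-L+r$ for $r>L-c$.
- Successive jumps of one path have labels $r$ and $r+c$. They occur in the right order exactly when $t_{r+c}-t_r\ge h$.
- The heights shared by $\mathcal P_i$ and $\mathcal P_{i+1}$ are those which $\mathcal P_i$ leaves by a jump $r\le L-1$. The path $\mathcal P_{i+1}$ enters such a height by the jump $r+1$. It stays strictly below $\mathcal P_i$ exactly when $t_{r+1}>t_r$ for all these $r$.

So the families correspond bijectively to the solutions of (19). Finally, $\tau+\gamma x=t_r-(1+\gamma)r$. A family therefore has weight $q^{\sum t_r-(1+\gamma)\binom{L+1}2}$, and (18) follows. □

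## 4. Stopping rules in continuous time

We now fix the threshold and let the bandwidth grow.

**Corollary 4.1.** *Formula (1) holds for all integers $L\ge c\ge1$ and all $0<b<1$.*

*Proof.* Take $q=1$ and $h=\lfloor bN\rfloor$, and let $N\to\infty$. A uniformly chosen $L$-subset of $\{1/N,\dots,N/N\}$ converges in law to the uniform order statistics. Hence $Z_1(N,L)/\binom NL$ tends to the probability in question.

Suppose $1/b\notin\mathbb N$. For $\nu\ge0$, the quantity $N^{-\nu}\binom\ell\nu$ tends to $(1-mb)^\nu/\nu!$ if $mb<1$, and is eventually zero otherwise. In each of the finitely many products contributing to (18), the $\nu$'s add up to $L$. This gives (1). Both sides are right-continuous in $b$, which covers $1/b\in\mathbb N$. □

Next consider a Poisson process on $[0,\infty)$ with intensity $\mu>0$. Let $S^*$ be the first time $t$ at which $(t-1,t]$ contains more than $c$ points, where $c\ge1$. Put $k=c+1$ and $\xi=e^{2\pi i/k}$. Let $W$ be the principal branch of Lambert's function, so that $W(z)e^{W(z)}=z$, and define
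$$\Psi(\tau)=\sum_{a=1}^{c}W(-\xi^a\tau),\qquad\tau>0 .$$

**Corollary 4.2.** *The equation $k\tau e^{\Psi(\tau)}=\mu$ has a unique solution $\tau>0$. With $\theta=\mu-k\Psi(\tau)$,*
$$e^{-\theta t}\le P(S^*>t)\le e^{\mu-\theta}\,e^{-\theta t}\qquad\text{for all }t>0 .$$

*Proof.* The numbers $v_a=-kW(-\xi^a\tau)$, $1\le a\le c$, are distinct solutions of $v^ke^{-v}=(k\tau)^k$. They are analytic in $\tau>0$. For small $\tau$ they are the small solutions other than the positive one, and hence the $c$ solutions of least modulus.

The proof of Lemma 3.1 applies to the function $v^ke^{-v}$. Its modulus increases strictly with $|\arg v|$, and its only nonzero critical point is a simple one, the local maximum at $v=k$. So the $c$ smallest solutions stay separated from the others. By continuity they are the $v_a$ for all $\tau$.

Apply Theorem 3.2 to independent trials with $p=\mu/h$, and substitute $w=v/h$ and $s=(k\tau/h)^k$. By Hurwitz's theorem and $\prod_{a=1}^c(-\xi^a)=1$,
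$$hX\to\frac{(k\tau)^k}{\prod_a(-v_a)}=k\tau e^{\Psi(\tau)},\qquad h\log G\to\sum_av_a=-k\Psi(\tau),$$
locally uniformly in $\tau$ as $h\to\infty$.

Since $G\le1$ by (17), we have $\Psi\ge0$. Since $X$ is increasing, the analytic function $k\tau e^{\Psi(\tau)}$ is nondecreasing. It therefore increases strictly from $0$ to $\infty$. It follows that the solutions of (15), in the parameter $\tau$, converge to the stated value. Hence the rates $\lambda_h$ satisfy $-h\log\lambda_h\to\theta$.

Write $R_h(N)=P(S>N)$. Splitting a word into blocks gives $R_h(jN)\le R_h(N)^j$. Separating admissible blocks by $h$ zeros gives $R_h(j(N+h))\ge\big(R_h(N)(1-p)^h\big)^j$. Letting $j\to\infty$,
$$\lambda_h^N\le R_h(N)\le\lambda_h^{N+h}(1-p)^{-h}.$$
Take $N=\lfloor ht\rfloor$ and let $h\to\infty$. The rescaled trials converge to the Poisson process, so $R_h(N)\to P(S^*>t)$. This proves the bounds. □

## 5. Conclusions

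For binary data, the run-length law of the moving-sum chart can be written down at finite bandwidth and evaluated at polynomial cost. This holds for first-order Markov chains and, separately, for independent data with a logistic trend. In these models, false alarm and detection probabilities can be computed exactly. Under (R), the steady-state average run length of the Markov model is obtained from one monotone scalar equation. The proofs use the constancy of the weights in an essential way. They do not cover other kernels, higher-order dependence, or dependence and trend together.
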